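\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\spt}{spt}

\begin{document}

\title{Multi-marginal optimal transport with matching surpluses: a short proof by conditional independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Pass: for the surplus functions of multi-agent matching, the optimal multi-marginal plan is unique, is the image of the optimal distribution of contracts under a map, and is of Monge type. The idea is that the members of a team can be made independent, given their contract, without changing the total surplus. Their marginal utilities then sum to zero, and independent random vectors with a constant sum are constant. The proof is self-contained. It uses no duality, no potentials and no theorem on almost everywhere differentiability.
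\end{abstract}

\section{Introduction}

Optimal transportation asks for the most profitable way to pair the mass of one distribution with that of another. Its multi-marginal version, which appears in the economics of team formation \cite{CE,CMN} and in the theory of barycenters \cite{AC}, replaces pairs by $m$-tuples. The data are bounded open sets $M_1,\dots,M_m\subseteq\mathbb R^n$, Borel probability measures $\mu_i$ on $M_i$, and a surplus $b$ on $M:=M_1\times\dots\times M_m$. One maximizes
\begin{equation}\tag{MK}\label{MK}
\int_M b(x_1,\dots,x_m)\,d\gamma
\end{equation}
over all $\gamma$ with marginals $\mu_1,\dots,\mu_m$. A maximizer carried by a graph over $x_1$ is called a \emph{Monge solution}.

For $m=2$, a twisted surplus and an absolutely continuous $\mu_1$ give a unique maximizer, and it is a Monge solution \cite{GM,Lev}. For larger $m$, Gangbo and \'Swi\c{e}ch \cite{GS} reached this conclusion for the quadratic surplus. Pass \cite{P} extended it to surpluses
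\begin{equation}\label{hp}
b(x)=\sup_{z\in Z}\Phi(x,z),\qquad \Phi(x,z):=\sum_{i=1}^m f_i(x_i,z),
\end{equation}
where $x=(x_1,\dots,x_m)$ and $Z\subseteq\mathbb R^n$ is open. Here $x$ is a team, $z$ is a contract, and $f_i(x_i,z)$ is what the contract is worth to the $i$th member. His main theorem \cite[Theorem 4.1]{P} represents the optimal $\gamma$ as $(F_1,\dots,F_m)_\#\nu$, where $\nu$ is the optimal distribution of contracts. Our purpose is to give a simpler proof of that theorem.

The original proof combines the rectifiability of $\spt\gamma$ with the co-area formula to show that $\nu$ is absolutely continuous. Brizzi, Friesecke and Ried \cite{BFR} follow the same route for convex functions of $x_i-z$, using an injectivity estimate in place of geometric measure theory. The simplest earlier proof that we know is due to Kim and Pass \cite{KP1}, \cite[Theorems 3.1 and 5.1]{KP2}; see also \cite[Proposition 2.3.4.2]{Psurvey}. They solve the multi-marginal dual problem and differentiate a semi-concave potential to show that $x_1$ determines $z$. They then use the monotonicity of $\spt\gamma$ to exchange members between two teams with the same contract, and deduce that $z$ determines $x$. To obtain the statement about $\nu$, one adds Carlier and Ekeland's equivalence between \eqref{MK} and the problem of choosing the contracts \cite{CE}.

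We keep the two step outline of Kim and Pass, who also observed that the non-degeneracy hypotheses of \cite{P} are unnecessary. Our point is that the construction behind the Carlier--Ekeland equivalence already does all of the multi-marginal work. That construction draws the members of a team independently, given the contract (see also \cite{BFR,TDG}). It preserves optimality, so the independent vectors $D_zf_i(x_i,z)$ sum to zero, and each of them is therefore determined by $z$. This replaces the exchange argument of \cite[Lemma 3.5]{KP1}, which is its closest relative; we have not found this use of independence in the literature. What remains is the classical two marginal theorem, which we derive from Fubini's theorem. The dual problem, the regularity of its solutions and the monotonicity of $\spt\gamma$ all drop out, and neither $b$ nor the optimal contract is ever differentiated.

Section 2 lists the hypotheses and proves the two classical facts we need. Section 3 contains the independence argument, Section 4 the main theorem, and Section 5 two examples.

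\section{Preliminaries}

Besides Fubini's theorem, we take two facts about Borel probability measures on Polish spaces for granted.

\emph{Compactness.} On a finite product, the measures with all marginals prescribed form a weakly compact set (Prokhorov). The integral of a continuous function which is bounded above attains its supremum on this set.

\emph{Disintegration.} A measure $\pi$ on $X\times Z$ with second marginal $\nu$ can be written as $d\pi=d\pi^z(x)\,d\nu(z)$, for a Borel family of probability measures $\pi^z$ which is unique $\nu$ almost everywhere. Almost every $\pi^z$ is a Dirac mass if and only if $\pi=(F,Id)_\#\nu$ for a Borel map $F$.

In all maximization problems, we discard competitors whose integral is undefined or equal to $-\infty$.

\subsection{Assumptions on the $f_i$}

The hypotheses of \cite{P} on the functions $f_i:M_i\times Z\to\mathbb R$ are the following.
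\begin{description}
\item[H1] Each $f_i$ is $C^2$, and $D^2_{x_iz}f_i$ is everywhere invertible.
\item[H2] For each $x\in M$, the function $\Phi(x,\cdot)$ has exactly one maximizer $\overline z(x)\in Z$.
\item[H3] The matrix $D^2_{zz}\Phi(x,\overline z(x))$ is invertible.
\item[H4] For each $x_1$, the map $z\mapsto D_{x_1}f_1(x_1,z)$ is injective.
\item[H5] For each $i$ and $z$, the map $x_i\mapsto D_zf_i(x_i,z)$ is injective.
\end{description}
We never use \textbf{H3}, and from \textbf{H1} we keep only that the $f_i$ are $C^1$. The graph of $\overline z$ is the closed set $\bigcap_{w\in Z}\{(x,z):\Phi(x,z)\ge\Phi(x,w)\}$. Hence compact sets have closed preimages under $\overline z$, and $\overline z$ is Borel.

In \cite{P} the measures are compactly supported and $\overline z$ is continuous; see the opening lines of the proof of Theorem 4.1 there. We need only the following consequence of that setting, which serves to make the suprema finite and attained (see Remark \ref{finite}).
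\begin{description}
\item[H0] The functions $x\mapsto f_i(x_i,\overline z(x))$ are bounded and continuous on $K:=\spt\mu_1\times\dots\times\spt\mu_m$.
\end{description}
From now on, the $f_i$ are $C^1$ and \textbf{H0} and \textbf{H2} hold. Then $b$ is bounded and continuous on $K$, so \eqref{MK} has a maximizer and a finite value $V$.

\subsection{The matching problem of Carlier and Ekeland}

For a probability measure $\nu$ on $Z$, let
\begin{equation}\label{T}
T_{f_i}(\nu,\mu_i):=\sup\Big\{\int_{M_i\times Z}f_i\,d\pi_i:\ \pi_i\text{ has marginals }\mu_i\text{ and }\nu\Big\}.
\end{equation}
The problem of Carlier and Ekeland is to maximize
\begin{equation}\tag{MAM}\label{MAM}
J(\nu):=\sum_{i=1}^m T_{f_i}(\nu,\mu_i)
\end{equation}
over those $\nu$ for which no term is $-\infty$.

As in \cite{CMN,Phedonic}, it is convenient to record teams and contracts together. A \emph{matching} is a probability measure $\lambda$ on $M\times Z$ whose $x_i$-marginal is $\mu_i$ for each $i$. It is \emph{optimal} if it maximizes $\int\Phi\,d\lambda$ among all matchings. Couplings $\pi_1,\dots,\pi_m$ as in \eqref{T}, with a common marginal $\nu$, can be \emph{glued} into the matching
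\begin{equation}\label{glue}
d\hat\lambda(x,z):=d\pi_1^z(x_1)\cdots d\pi_m^z(x_m)\,d\nu(z),
\end{equation}
whose $(x_i,z)$-marginal is $\pi_i$. The next lemma is essentially \cite[Proposition 3]{CE}.

\begin{lemma}\label{equiv}\leavevmode
\begin{enumerate}
\item The optimal matchings are exactly the measures $(Id,\overline z)_\#\gamma$, where $\gamma$ solves \eqref{MK}.
\item If $\lambda$ is an optimal matching, then its $z$-marginal $\nu$ maximizes \eqref{MAM}, and its $(x_i,z)$-marginals $\pi_i$ are optimal in \eqref{T}, with $f_i\in L^1(\pi_i)$.
\item Every maximizer of \eqref{MAM} is the $z$-marginal of an optimal matching.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Phi(x,z)\le b(x)$, with equality exactly when $z=\overline z(x)$. This proves the first assertion and shows that optimal matchings have value $V$. Let $\Lambda(\nu)$ be the set of matchings with $z$-marginal $\nu$. Gluing gives
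\begin{equation}\label{chain}
J(\nu)\le\sup_{\lambda\in\Lambda(\nu)}\int\Phi\,d\lambda\le V
\end{equation}
for every competitor $\nu$. If $\lambda\in\Lambda(\nu)$ is an optimal matching, then $f_i\in L^1(\pi_i)$ by the first assertion and \textbf{H0}, and $V=\sum_i\int f_i\,d\pi_i\le J(\nu)\le V$. This proves the second assertion and shows that $\max J=V$. Finally, if $J(\nu)=V$, the supremum in \eqref{chain} equals $V$. It is attained by compactness, as $\Phi$ is continuous and bounded above on $K\times Z$.
\end{proof}

\subsection{The two marginal problem}

The following result is classical \cite{GM,Lev}. Champion and De Pascale \cite{CDP} showed that it follows from the two point inequality \eqref{mono}, without potentials. We deduce it from \eqref{mono} by restricting to lines, a familiar device for convex functions.

\begin{lemma}\label{two}
Assume \textbf{H4} and that $\mu_1$ is absolutely continuous. If $\pi$ is optimal for $T_{f_1}(\nu,\mu_1)$ and $f_1\in L^1(\pi)$, then $\pi=(Id,G)_\#\mu_1$ for a Borel map $G:M_1\to Z$.
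\end{lemma}

\begin{proof}
Write $f=f_1$, and call $z$ a \emph{partner} of $p\in M_1$ if $(p,z)\in\spt\pi$. If $w$ is a partner of $p$ and $z$ is a partner of $q$, then
\begin{equation}\label{mono}
f(q,w)-f(q,z)\le f(p,w)-f(p,z).
\end{equation}
Otherwise the reverse strict inequality persists on small compact neighbourhoods of $(p,w)$ and $(q,z)$. Let $\sigma$ and $\tau$ be the normalized restrictions of $\pi$ to these neighbourhoods, with marginals $\sigma_1,\sigma_2$ and $\tau_1,\tau_2$. For small $\varepsilon>0$, the measure $\pi+\varepsilon(\sigma_1\otimes\tau_2+\tau_1\otimes\sigma_2-\sigma-\tau)$ is then a better coupling than $\pi$.

Suppose a point has two distinct partners. By \textbf{H4}, some partial derivative $\partial_kf$ in the first variable takes different values at the two of them. By continuity, there are closed balls $U\subseteq M_1$ and $A,B\subseteq Z$, with rational centers and radii, such that
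\begin{equation}\label{sep}
\partial_kf(\cdot,w)>\partial_kf(\cdot,z)\quad\text{on }U,\qquad\text{for all }w\in A,\ z\in B,
\end{equation}
and such that our point belongs to the compact set
\[
E:=\{p\in U:\ p\text{ has a partner in }A\text{ and a partner in }B\}.
\]
This set cannot contain both $p$ and $q=p+te_k$ with $t>0$. Indeed, take a partner $w\in A$ of $p$ and a partner $z\in B$ of $q$. By \eqref{sep}, the function $f(\cdot,w)-f(\cdot,z)$ increases strictly from $p$ to $q$, contradicting \eqref{mono}. So $E$ meets each line parallel to $e_k$ at most once, and is Lebesgue null by Fubini's theorem.

There are only countably many choices of $(k,U,A,B)$. Hence $\mu_1$ almost every point has at most one partner, and the disintegration of $\pi$ over $\mu_1$ consists of Dirac masses.
\end{proof}

\section{The contract determines the team}

We now come to the multi-marginal step. It requires no regularity of the $\mu_i$.

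\begin{proposition}\label{key}
Assume \textbf{H5}, and let $\lambda$ be an optimal matching. Then there are Borel maps $F_i:Z\to M_i$ such that $x_i=F_i(z)$ for all $i$, $\lambda$ almost everywhere.
\end{proposition}

\begin{proof}
Let $\nu$ be the $z$-marginal of $\lambda$, and glue its $(x_i,z)$-marginals $\pi_i$ as in \eqref{glue}. Since
\[
\int\Phi\,d\hat\lambda=\sum_{i=1}^m\int f_i\,d\pi_i=\int\Phi\,d\lambda,
\]
the matching $\hat\lambda$ is also optimal. By Lemma \ref{equiv}, $z$ maximizes $\Phi(x,\cdot)$ on the open set $Z$ for $\hat\lambda$ almost every $(x,z)$. Thus, for $\nu$ almost every $z$,
\begin{equation}\label{foc}
\sum_{j=1}^m D_zf_j(x_j,z)=0\qquad\text{for }\pi_1^z\otimes\dots\otimes\pi_m^z\text{ almost every }x.
\end{equation}
Fix such a $z$ and an index $i$. By Fubini's theorem, we can freeze the $x_j$ with $j\ne i$ so that the equation in \eqref{foc} holds for $\pi_i^z$ almost every $x_i$. By \textbf{H5}, it has at most one solution $x_i$. So $\pi_i^z$ is a Dirac mass, and $\pi_i=(F_i,Id)_\#\nu$ for a Borel map $F_i$. As $\pi_i$ is the $(x_i,z)$-marginal of $\lambda$, this is the claim.
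\end{proof}

\section{Monge solutions and uniqueness}

The two statements below contain Theorem 4.1 and Corollaries 4.2 and 4.3 of \cite{P}.

\begin{theorem}\label{main}
Let the $f_i$ be $C^1$ and satisfy \textbf{H0}, \textbf{H2}, \textbf{H4} and \textbf{H5}, and let $\mu_1$ be absolutely continuous. Then \eqref{MAM} has exactly one maximizer $\nu$, \eqref{MK} has exactly one maximizer $\gamma$, and
\[
\gamma=(F_1,\dots,F_m)_\#\nu
\]
for some Borel maps $F_i:Z\to M_i$.
\end{theorem}

\begin{proof}
Let $\lambda$ be any optimal matching. Then $\lambda$ almost everywhere we have $z=G(x_1)$, by Lemmas \ref{equiv} and \ref{two}, and $x_i=F_i(z)$, by Proposition \ref{key}. So the disintegration of $\lambda$ over $\mu_1$ consists of Dirac masses. The average of two optimal matchings is optimal, while the average of two different Dirac masses is not a Dirac mass. Hence there is only one optimal matching $\lambda$.

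By Lemma \ref{equiv}, its $x$-marginal $\gamma$ and its $z$-marginal $\nu$ are the only maximizers of \eqref{MK} and \eqref{MAM}. The relations $x_i=F_i(z)$ give $\gamma=(F_1,\dots,F_m)_\#\nu$.
\end{proof}

\begin{corollary}\label{monge}
In the setting of Theorem \ref{main}, $\gamma=(Id,G_2,\dots,G_m)_\#\mu_1$ for Borel maps $G_i:M_1\to M_i$, which are unique up to $\mu_1$ null sets.
\end{corollary}

\begin{proof}
Take $G_i=F_i\circ G$. Uniqueness follows from that of $\gamma$ and of its disintegration over $\mu_1$.
\end{proof}

\begin{remark}[the role of \textbf{H0}]\label{finite}
Any version of the theorem presupposes some finiteness. Subtracting from $f_1$ a smooth positive function of $x_1$ which is not $\mu_1$ integrable leaves \textbf{H1}--\textbf{H5} intact, but gives every $\gamma$ the value $-\infty$.

We used \textbf{H0} only through Lemma \ref{equiv}. Instead of \textbf{H0}, one may simply assume that the problems have finite solutions: that \eqref{MK} has a maximizer, that each $f_i(x_i,\overline z(x))$ is integrable against every such maximizer, and that the suprema \eqref{T} are attained whenever $\nu$ maximizes \eqref{MAM}. In the last sentence of the proof of Lemma \ref{equiv}, one then obtains the optimal matching by gluing optimal couplings. Nothing else changes.
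\end{remark}

\section{Examples}

\subsection{The quadratic surplus}

Let $Z=\mathbb R^n$ and $f_i(x_i,z)=-|x_i-z|^2$. Then $\overline z(x)=\frac1m\sum_ix_i$ and $b(x)=-\frac1{2m}\sum_{i,j}|x_i-x_j|^2$, so we recover the theorem of Gangbo and \'Swi\c{e}ch on bounded domains. Here \eqref{foc} reads $x_1+\dots+x_m=mz$. Variances of independent vectors add, so Proposition \ref{key} comes down to the identity
\[
\sum_{i=1}^m\operatorname{Var}(\pi_i^z)=0.
\]

\subsection{A distribution of contracts with a singular part}

The absolute continuity of $\nu$ under \textbf{H1}--\textbf{H5} \cite[Theorem 3.3]{P}, on which the original proof rests, is neither used nor reproved here. Under the weaker hypotheses of Theorem \ref{main}, it can fail.

Take $n=1$, $Z=\mathbb R$ and $M_i=(-1,3)$. Let $C$ be the Cantor function, extended continuously by constants outside $[0,1]$, and put $g(z)=z+C(z)$. Define
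\[
f_1(x_1,z)=x_1z-\int_0^zg(s)\,ds,\qquad f_i(x_i,z)=x_iz\quad(i\ge2).
\]
Let $\mu_1$ be uniform on $[0,2]$, and let $\mu_i=\delta_0$ for $i\ge2$. Then $\overline z(x)=g^{-1}(\sum_ix_i)$ is continuous, and all the hypotheses of Theorem \ref{main} hold. But $\nu=(g^{-1})_\#\mu_1$ has distribution function $g/2$ on $[0,1]$, so it gives mass $1/2$ to the Cantor set.

\end{document}
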